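# Bilinear Regression with Gaussian Covariates Is Solvable in Polynomial Time at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the retrieval of two vectors in $\mathbb R^N$, up to their relative scale, from $P$ products of their independent Gaussian linear measurements. At least $2N-1$ observations are necessary. We prove that for every fixed $\kappa>2$, $P=\kappa N$ observations suffice for a polynomial-time algorithm that uses no informative initialization. With probability tending to one, its iterates converge geometrically to the target. More generally, an $N_1\times N_2$ matrix of fixed rank $r$ and bounded condition number is retrieved from $(1+\varepsilon)r(N_1+N_2)$ bilinear Gaussian measurements, for every fixed $\varepsilon>0$. Retrieval is stable under small noise that is independent of the covariates. The core of the algorithm updates one factor at a time by message passing rather than by least squares. The proof rests on an inequality showing that these updates cannot stall above the parameter count.

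## 1 Introduction

Bilinear regression asks for two vectors $u^\star,v^\star\in\mathbb R^N$, given the observations

$$y_\mu=(A_\mu^{\mathsf T}u^\star)(B_\mu^{\mathsf T}v^\star),\qquad \mu=1,\dots,P,\tag{1}$$

with independent Gaussian covariates $A_\mu,B_\mu$. It is a standard model of blind deconvolution, and the rank-one case of matrix sensing with rank-one measurements.

Okajima and Takahashi [1] used the replica method to describe alternating minimization (AM) for (1) at a fixed ratio $\kappa=P/N$. Their experiments suggest an algorithmic critical point that depends on the initial overlap $m_0$. It lies near $\kappa=4.4$ for $m_0=0.3$ and near $\kappa=5.7$ for $m_0=0.15$. For $m_0=0$, their equations give zero overlap at every finite time. The model, however, has only $2N-1$ free parameters. This raises the question of whether efficient retrieval really needs additional data or a good starting point.

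Without computational constraints, any number of rank-one measurements above the parameter count is enough [2]. Efficient recovery has been studied through nuclear norm minimization [3], alternating minimization [4,5], hard thresholding [6], nonsmooth optimization [7] and landscape analysis [8]. For rank $r$, these guarantees need $P\ge Cr(N_1+N_2)$ with a sufficiently large constant $C$, or additional logarithmic factors. For dense Gaussian measurement matrices, performance close to the parameter count has been observed numerically [9]. We know of no earlier guarantee at the parameter count for bilinear measurements, even in rank one.

Phase retrieval gives reason to expect a gap. In the real case, $N$ observations suffice asymptotically, while Bayes-optimal approximate message passing (AMP) needs about $1.13N$. In the complex case the figures are $2N$ and about $2.03N$ [10,11]. No first-order method with a bounded number of steps improves on AMP [12], and the lattice algorithm that closes the real gap requires exponentially small noise [13]. For multi-index models, which include product links, the AMP equations and weak-recovery thresholds are known [14,15]. Exact retrieval additionally requires excluding every intermediate fixed point of such equations.

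**Summary of main results.** We show that bilinear regression with Gaussian covariates has no such gap.

- For fixed rank $r$, bounded condition number and fixed $\varepsilon>0$, a polynomial-time algorithm retrieves the target from $(1+\varepsilon)r(N_1+N_2)$ observations. It tolerates small noise, and the leading constant is optimal (Section 2). For (1), the threshold of efficient retrieval is therefore $\kappa=2$.
- We prove an inequality that excludes all intermediate fixed points, for every rank, spectrum and aspect ratio (Section 3). It uses an explicit message that is quadratic in the residual.
- We dispense with the informative initialization while analysing only boundedly many iterations (Section 4). A linearized iteration confines part of an undetected factor to a subspace of small dimension, where a small fresh batch can locate it.

Several tools come from earlier work. The analysis uses AMP state evolution [16–18]. Bounding Fisher information by moments goes back to [19], and linearized message passing is a known source of spectral methods [20]. The last stage is the subgradient method of [7], combined with a small-ball and net argument in the manner of [21].

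## 2 The model

Let $M\in\mathbb R^{N_1\times N_2}$ have rank $r$, and put $D=N_1+N_2$. We observe independent covariates $A_\mu\sim\mathcal N(0,I_{N_1})$ and $B_\mu\sim\mathcal N(0,I_{N_2})$, together with

$$y_\mu=A_\mu^{\mathsf T}MB_\mu+\eta_\mu,\qquad\mu=1,\dots,P.$$

The matrix $M$ and the noise $\eta$ are deterministic. Random ones that are independent of the covariates are covered by conditioning. Costs are counted in real arithmetic.

**Theorem 1.** *Fix $r\ge1$, $K\ge1$ and $\varepsilon\in(0,1]$. There are constants $C,\tau_0>0$ and a randomized algorithm, depending only on $(r,K,\varepsilon)$, with the following property.*

*Let $P=\lceil(1+\varepsilon)rD\rceil$. Suppose that $M$ has rank $r$, that its nonzero singular values are within a factor $K$ of one another, and that $\|\eta\|\le\tau_0\sqrt P\,\|M\|_F$. Then, with probability $1-o(1)$ as $D\to\infty$, uniformly in $N_1,N_2,M,\eta$, the iterates satisfy*

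$$\|M_t-M\|_F\le Ce^{-t/C}\|M\|_F+C\|\eta\|/\sqrt P\qquad\text{for all }t\ge0 .$$

*Computing $M_0$ takes a bounded number of products and singular value decompositions of matrices of size $O(D)\times O(D)$. Each later iterate takes $O(D^2)$ operations.*

For $r=1$ the condition on the singular values is vacuous. Taking $N_1=N_2=N$ and discarding surplus samples gives retrieval of $u^\star v^{\star\mathsf T}$ in (1) for every $\kappa>2$.

**Optimality.** The rank-$r$ matrices form an analytic manifold of dimension $r(D-r)$. Suppose $P<r(D-r)$ and fix the covariates. Outside a null set, the measurement map has locally constant rank and fibres of positive dimension. A measurable decoder is correct on at most one point of each fibre. By Fubini's theorem, it is correct only on a null set of matrices.

## 3 Mean-field analysis for alternating updates

### 3.1 Outline of the derivation

The algorithm detects the singular directions of $M$ one at a time. Given weak estimates of the first $m$ pairs, it improves them by alternating updates. If $m<r$, this continues until pair $m+1$ becomes detectable. If $m=r$, it continues until a local method can take over.

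Three preparations come first.

1. *Dimensions.* Append independent Gaussian coordinates to the covariates, and zeros to $M$, so that both dimensions are multiples of $\lceil\varepsilon D/10\rceil$. From now on $N_1,N_2,D$ denote the padded values. Put $\vartheta=1+\varepsilon/5$, and reserve a *main batch* of $n=\lceil\vartheta rD\rceil$ samples, with covariate matrices $A,B$. Since $\vartheta^2<1+\varepsilon$, the remaining samples can be divided into $12r^3$ *fresh batches* of a common size $n_f\asymp D$. Only finitely many ratios $N_1/N_2$ occur, so we may assume
$$N_i/n\to\nu_i>0,\qquad \vartheta r(\nu_1+\nu_2)=1.\tag{2}$$

2. *Scale.* Divide all labels by the root mean square of the labels in one fresh batch, and condition on that batch. For small $\tau_0$ we then have $\frac12\le\|M\|_F\le2$ with probability $1-o(1)$. The spectrum of $M$ now lies in a fixed compact set $\mathcal S\subset\{\lambda_1\ge\dots\ge\lambda_r>0\}$.

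3. *Rotation.* Apply independent Haar rotations to the two families of covariates. The singular vector matrices $U,V$ of $M$ become independent, Haar distributed, and independent of the rotated covariates.

The algorithm is first designed for a nominal spectrum $\lambda\in\mathcal S$. A finite search over $\mathcal S$ later removes the need to know it.

### 3.2 Alternating updates as a Gaussian process

An *$A$-pair* consists of a vector $x\in\mathbb R^{N_1}$ and its *field* $\hat x\in\mathbb R^n$. Pairs are generated by the following rules. The same rules with $B,N_2,\nu_2$ generate $B$-pairs.

- A *seed* is a vector $x\sim\mathcal N(0,I/N_1)$, independent of $A$, $B$ and the other seeds. Its field is $Ax$.
- Linear combinations of $A$-pairs with constant coefficients are $A$-pairs.
- Let $\xi\in\mathbb R^n$ be obtained by applying a function $f$, row by row, to existing $A$-fields $\hat x_l$ and existing $B$-fields. Then a new $A$-pair is
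$$h[\xi]=\frac1nA^{\mathsf T}\xi-\sum_l\mathbb E\Big[\frac{\partial f}{\partial\hat x_l}\Big]x_l,\qquad \hat h[\xi]=Ah[\xi]-\nu_1\xi .\tag{3}$$

The expectation refers to a limit law, which is defined recursively. Under it, the fields are centred jointly Gaussian scalars, and $A$-fields are independent of $B$-fields. The covariance of two $A$-fields is the limiting inner product of their vectors. In the limit, seeds are orthonormal and orthogonal to every $h[\xi]$, while

$$\langle h[\xi],h[\tilde\xi]\rangle\to\nu_1\mathbb E[\xi\tilde\xi].\tag{4}$$

**State evolution.** *Consider a fixed finite construction in which every $f$ is smooth with polynomially bounded derivatives. Then the inner products converge in probability to the stated limits. Row averages of polynomials in the fields converge in probability to their Gaussian expectations.*

This is a special case of the master theorem of [18], in its form for unequal dimensions. For Lipschitz nonlinearities it is the classical state evolution [16,17].

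### 3.3 Effective single-sample problem and gain inequality

A *state of order $m$* consists of overlaps $q_k,q_k'\in(0,1)$ for $k\le m$, with $q_k=q_k'=0$ for $m<k\le r$. Put $\sigma_k^2=1-q_k$ and

$$Z_k=\omega_k+\sigma_kG_k,\qquad\omega_k\sim\mathcal N(0,q_k),\quad G_k\sim\mathcal N(0,1).$$

Define primed variables in the same way, with all these Gaussians independent. Here $Z_k$ represents the field of a true factor, and $\omega_k$ that of its estimate. With

$$a_k=\omega_k/\sigma_k,\qquad b_k=\omega_k'/\sigma_k',\qquad \ell_k=\lambda_k\sigma_k\sigma_k',\qquad R_k=a_k^2+b_k^2,$$

the label is

$$Y=\sum_k\lambda_kZ_kZ_k'=\sum_k\ell_k(a_k+G_k)(b_k+G_k').$$

Its first four cumulants, conditionally on $(\omega,\omega')$, are

$$c_1=\sum_k\ell_ka_kb_k,\quad c_2=\sum_k\ell_k^2(1+R_k),\quad c_3=6\sum_k\ell_k^3a_kb_k,\quad c_4=\sum_k\ell_k^4(6+12R_k).\tag{5}$$

Let $p_1=Y-c_1$ be the residual, and let $p_2=p_1^2-c_2-(c_3/c_2)p_1$. The *message* for the $k$-th left factor is

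$$f_k(Y,\omega,\omega')=\frac{\ell_kb_k}{c_2}\,p_1+\frac{d_k}{c_4+2c_2^2}\,p_2,\qquad d_k=2\ell_k^2a_k-\frac{c_3}{c_2}\ell_kb_k .\tag{6}$$

Its *gain* is

$$\rho_k=\mathbb E I_k,\qquad I_k=\frac{\ell_k^2b_k^2}{c_2}+\frac{d_k^2}{c_4+2c_2^2}.$$

Exchanging $a$ and $b$ defines $f_k',d_k',I_k',\rho_k'$. Appendix A verifies (5) and the relations

$$\mathbb E[f_kG_k]=\rho_k,\qquad\mathbb E f_k^2\le\rho_k,\qquad0\le I_k\le1.\tag{7}$$

**Proposition 2 (gain inequality).** *For every $r$, every positive spectrum $\lambda$, and every state of order $m\le r$,*

$$\sum_{k\le m}\Big(\frac{\rho_k}{q_k}+\frac{\rho_k'}{q_k'}\Big)+\sum_{k>m}\lambda_k^2\,\mathbb E\frac1{c_2}\ \ge\ 1.\tag{8}$$

The proof is in Appendix A.

The quadratic term in (6) is needed. Take $r=m=1$ and $q_1=q_1'=s/(1+s)$. Without that term, the left side of (8) would be $(1+1/s)(1-\mathbb E\frac1{1+R_1})$. This is below one for large $s$, because $\mathbb E\frac1{1+R_1}\sim\frac{\log s}{2s}$.

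## 4 Characterization of the retrieval dynamics

### 4.1 Amplification of weak estimates

We first consider an *ideal run of order $m$*. Its seeds are $u_k,v_k$ for $k\le r$ and $g_k,g_k'$ for $k\le m$. Its labels are $y=\sum_k\lambda_k\hat u_k\hat v_k$, with products taken row by row. The algorithm receives $A,B,y$ and the hints

$$u_k+\varsigma_kg_k,\qquad v_k+\varsigma_k'g_k'\qquad(k\le m),\tag{9}$$

where the positive constants $\varsigma_k,\varsigma_k'$ may be arbitrarily large.

The algorithm maintains $A$-pairs $(x_k,\omega_k)$ such that

$$\langle x_k,x_l\rangle\to q_k\delta_{kl},\qquad\langle x_k,u_l\rangle\to q_k\delta_{kl},\tag{10}$$

and $B$-pairs $(x_k',\omega_k')$ with the analogous property. For $k>m$ these pairs are zero. Initially, $x_k$ is its hint divided by $1+\varsigma_k^2$, and likewise for $x_k'$. Under (10), the limit law of the fields is that of Section 3.3, with $Z_k=\hat u_k$ and $Z_k'=\hat v_k$.

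By a *cutoff* of a function of $(Y,\omega,\omega')$ we mean its product with a smooth, radial, compactly supported function that takes values in $[0,1]$ and equals one on a large ball. To update $x_k$, let $f$ be a cutoff of $f_k$ and compute

$$\xi=f(y,\omega,\omega'),\qquad\tilde x=\frac1nA^{\mathsf T}\xi-\mathbb E[\partial_{\omega_k}f]\,x_k,\qquad\tilde\omega=A\tilde x-\nu_1\xi .\tag{11}$$

The derivative is taken at fixed $Y$. Then replace $(x_k,\omega_k)$ by a constant multiple of $(\tilde x,\tilde\omega)$, specified in Appendix B. Right factors are updated symmetrically.

**Proposition 3.** *Let $\delta>0$. Under (2), a deterministic finite sequence of updates, independent of $D$, brings the ideal run to a state in which*

- *all overlaps exceed $1-\delta$, if $m=r$;*
- *$\lambda_{m+1}^2\,\mathbb E[1/c_2]\ge1/r$, if $m<r$.*

### 4.2 Retrieval without an informative initialization

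Suppose $m<r$, put $k=m+1$, and take the state given by Proposition 3. Let $\psi$ be a cutoff of $p_1/c_2$, normalized so that $\mathbb E[\psi Z_kZ_k']=1$. Starting from any $x^0\in\mathbb R^{N_1}$, with $\hat x^0=Ax^0$, iterate

$$\xi^t=\psi(y,\omega,\omega')\,\hat x^t,\qquad x^{t+1}=\frac1nB^{\mathsf T}\xi^t,\qquad\hat x^{t+1}=Bx^{t+1}-\nu_2\xi^t\tag{12}$$

for even $t$. For odd $t$, use $A,\nu_1$ in place of $B,\nu_2$. The map $x^0\mapsto x^t$ is a matrix $\Pi_t$ that the algorithm can compute.

**Proposition 4.** *For a sufficiently wide cutoff, there are $\beta<1$ and $C_0<\infty$ such that, for each fixed $t$, the following limits hold in probability in the ideal run.*

- *$\langle\Pi_tu_k,u_l\rangle\to\delta_{kl}$ for even $t$, and $\langle\Pi_tu_k,v_l\rangle\to\delta_{kl}$ for odd $t$.*
- *$\lim\|\Pi_tu_k\|<C_0$.*
- *$\lim\|\Pi_tg\|^2\le\beta^t$ for an additional seed $g$.*

Propositions 3 and 4 are proved in Appendix B.

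Thus $\Pi_t$ preserves the undetected factor and contracts a typical vector. Its large singular values therefore span a subspace of dimension $O(\beta^tD)$ that captures a fixed fraction of this factor. No estimate of the spectral edge is needed. For a large constant $t$, one fresh batch is enough to find a correlated vector in that subspace.

Further fresh batches turn this vector into hints of the form (9), whose noise is independent of the main batch. The whole main batch can then be used again. Appendix C carries out this induction and proves the next statement.

**Proposition 5.** *For every $\lambda\in\mathcal S$ and $\delta>0$, there are $\tau>0$ and an algorithm with the following property. Suppose the singular values of $M$ are within $\tau$ of $\lambda$, and $\|\eta\|\le\tau\sqrt P$. Then, with probability $1-o(1)$ uniformly over such instances, the output $X$ has rank at most $r$ and satisfies $\|X-M\|_F\le\delta$. The algorithm uses boundedly many matrix products and singular value decompositions, and it leaves one designated fresh batch unused.*

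### 4.3 Exact retrieval

**Proposition 6.** *There are $\delta_0,\tau_1,C>0$, depending only on $(r,K,\varepsilon)$, such that the following holds with probability $1-o(1)$ whenever the spectrum of $M$ lies in $\mathcal S$ and $\|\eta\|\le\tau_1\sqrt P$. From every $X$ of rank at most $r$ with $\|X-M\|_F\le\delta_0$, the iteration (D.2) of Appendix D produces matrices with*

$$\|M_t-M\|_F\le Ce^{-t/C}+C\|\eta\|/\sqrt P\qquad(t\ge0).$$

*Each step costs $O(D^2)$ operations.*

**Proof of Theorem 1.** Apply Proposition 5 with $\delta=\delta_0/4$. Finitely many of the resulting neighbourhoods cover $\mathcal S$. Run all the corresponding algorithms. For small $\tau_0$, at least one output is within $\delta_0/4$ of $M$.

On the unused batch, the root mean square residual of a candidate $X$ is $(1+o(1))\|X-M\|_F+O(\tau_0)$ with probability $1-o(1)$. This follows from Chebyshev's inequality, since $\mathbb E(A_\mu^{\mathsf T}\Delta B_\mu)^4\le9\|\Delta\|_F^4$. For small $\tau_0$, the candidate with the smallest residual is therefore within $\delta_0$ of $M$. Apply Proposition 6 to it, and undo the preparations of Section 3.1. ∎

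## 5 Conclusion and discussion

For Gaussian bilinear measurements, the threshold of polynomial-time retrieval agrees with the parameter count to leading order. The initialization-dependent critical points observed in [1] are therefore not computational barriers of the problem.

The theorem does not locate the critical point of least-squares AM itself. Our constants are not explicit, and we make no claim about performance at practical sizes. The proof also leaves open growing rank, unbounded condition number when $r\ge2$, and non-Gaussian covariates.

## A Proof of Proposition 2

### A.1 Conditional moments

For fixed $a,b$ and $|\theta|<1$, a Gaussian integral gives

$$\log\mathbb E e^{\theta(a+G)(b+G')}=-\tfrac12\log(1-\theta^2)+\frac{\theta ab+\theta^2(a^2+b^2)/2}{1-\theta^2}.$$

Expanding to fourth order gives (5). Conditionally on $(\omega,\omega')$, we then have

$$\mathbb Ep_1^2=c_2,\qquad\mathbb E[p_1p_2]=0,\qquad\mathbb Ep_2^2=c_4+2c_2^2-c_3^2/c_2 .$$

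Gaussian integration by parts gives $\mathbb E[G_kp_1]=\ell_kb_k$ and $\mathbb E[G_kp_1^2]=2\ell_k^2a_k$. Hence $\mathbb E[G_kp_2]=d_k$. Conditionally, it follows that $\mathbb E[f_kG_k]=I_k$ and $\mathbb Ef_k^2\le I_k$. Cauchy–Schwarz gives $I_k\le1$, which proves (7).

### A.2 Average over the angles

For $k\le m$, let $s_k=q_k/(1-q_k)$ and $s_k'=q_k'/(1-q_k')$. These are the variances of $a_k$ and $b_k$. Write

$$a_k^2-b_k^2=R_k\cos\phi,\qquad 2a_kb_k=R_k\sin\phi.$$

Given $R_k$, the angle $\phi$ has density proportional to $e^{-z\cos\phi}$, where $z=\frac{R_k}4(1/s_k-1/s_k')$. Consequently,

$$\mathbb E[a_kb_k|R_k]=0,\qquad\mathbb E[a_k^2b_k^2|R_k]\le\frac{R_k^2}8,\qquad\mathbb E\Big[\frac{a_k^2}{s_k}+\frac{b_k^2}{s_k'}\Big|R_k\Big]\le\mathbb E\Big[\frac{b_k^2}{s_k}+\frac{a_k^2}{s_k'}\Big|R_k\Big].\tag{A.1}$$

The first relation follows from symmetry. The second holds because the symmetrized density, proportional to $\cosh(z\cos\phi)$, is nonincreasing in $\sin^2\phi$, so that $\mathbb E\sin^2\phi\le\frac12$. The third is the statement $z\,\mathbb E\cos\phi\le0$. For $k>m$ we have $R_k=0$ and $I_k=I_k'=0$.

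Put $w_k=\ell_k^2R_k/c_2$, so that $\sum_kw_k<1$. Expanding the squares gives

$$\sum_k(d_k^2+d_k'^2)=4\sum_k\ell_k^4R_k-\frac{c_3^2}{c_2}\Big(\frac43-\sum_kw_k\Big).$$

Condition on all the radii $R=(R_k)$, which determine $c_2$ and $c_4$. By (A.1) and independence, $\mathbb E[c_3^2|R]\le\frac92\sum_k\ell_k^6R_k^2$. Using $0<\frac43-\sum_lw_l\le\frac43-w_k$, we obtain

$$\mathbb E\Big[\sum_k(d_k^2+d_k'^2)\Big|R\Big]\ge\sum_k\ell_k^4R_k\Big(4-6w_k+\frac92w_k^2\Big).\tag{A.2}$$

Every summand on the right is nonnegative.

For each $k$, define

$$\gamma_k=c_2/\ell_k^2-R_k,\qquad t_k=R_k/\gamma_k .$$

Then $\gamma_k\ge1$ depends only on the other radii, and $w_k=t_k/(1+t_k)$. Since $6+12R_l\le6(1+R_l)^2$,

$$c_4\le\ell_k^4\big[6+12R_k+6(\gamma_k-1)^2\big]\le\ell_k^4\gamma_k^2(6+12t_k).$$

With $Q(t)=t^2+8t+4$, this gives

$$c_4+2c_2^2\le2\ell_k^4\gamma_k^2\,Q(t_k).\tag{A.3}$$

The first terms of all the $I_k$ and $I_k'$ sum to $\sum_kw_k=1-\sum_k\frac1{\gamma_k(1+t_k)}$. Adding the second terms and using (A.2) and (A.3) yields

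$$\sum_{k\le m}(\rho_k+\rho_k')\ge1-\sum_{k\le r}\mathbb E\frac{g(t_k)}{\gamma_k},\qquad g(t)=\frac1{1+t}-\frac{t(8+4t+5t^2)}{4(1+t)^2Q(t)}.\tag{A.4}$$

### A.3 A one-variable inequality

We claim that

$$\Gamma(t):=\int_0^tg\ \le\ \frac{2t}{1+t}\qquad(t\ge0).\tag{A.5}$$

Let $F(t)=2t/(1+t)-\Gamma(t)$. Then $F(0)=0$ and

$$F'(t)=\frac{t^3-24t^2+24t+16}{4(1+t)^2Q(t)}=\frac{8-3t}{4(1+t)^2}+\frac{t-4}{Q(t)}.$$

The cubic takes the values $-33,\,16,\,-424,\,39$ at $t=-1,\,0,\,22,\,23$. So on $[0,\infty)$ the function $F$ first increases, then decreases to a local minimum at some $t_*\in(22,23)$, and then increases. Integration gives

$$F(t)=\frac{11t}{4(1+t)}-\frac34\log(1+t)+\frac12\log\frac{Q(t)}4-\frac2{\sqrt3}\log\frac{2+(2+\sqrt3)t}{2+(2-\sqrt3)t}.$$

Rounding each term in the unfavourable direction,

$$F(23)\ge2.635-2.384+2.594-2.744>0.1 .$$

On $[22,23]$, the cubic is at most $39$ and its denominator exceeds $10^6$. Hence $F(t_*)\ge F(23)-10^{-4}>0$, which proves (A.5).

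### A.4 Average over the radii

For $k>m$ we have $t_k=0$ and $\ell_k=\lambda_k$, so $g(t_k)/\gamma_k=\lambda_k^2/c_2$.

For $k\le m$, polar coordinates show that the density $\pi$ of $R_k$ satisfies

$$-\frac{\pi'(R_k)}{\pi(R_k)}=\frac1{2R_k}\,\mathbb E\Big[\frac{a_k^2}{s_k}+\frac{b_k^2}{s_k'}\Big|R_k\Big]\ge0 .$$

Integrate by parts in $R_k$, with the other radii fixed. The boundary terms vanish, because $\Gamma(0)=0$, $\Gamma$ grows at most logarithmically, and $\pi$ decays exponentially. Now use (A.5), the identity $w_k/R_k=\ell_k^2/c_2$, and the last part of (A.1):

$$\begin{aligned}
\mathbb E\frac{g(t_k)}{\gamma_k}&=\mathbb E\Big[\frac{\Gamma(t_k)}{2R_k}\Big(\frac{a_k^2}{s_k}+\frac{b_k^2}{s_k'}\Big)\Big]\le\mathbb E\Big[\frac{\ell_k^2}{c_2}\Big(\frac{a_k^2}{s_k}+\frac{b_k^2}{s_k'}\Big)\Big]\\
&\le\mathbb E\Big[\frac{\ell_k^2}{c_2}\Big(\frac{b_k^2}{s_k}+\frac{a_k^2}{s_k'}\Big)\Big]\le\frac{\rho_k}{s_k}+\frac{\rho_k'}{s_k'}.
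\end{aligned}$$

Substituting in (A.4) and using $1+1/s_k=1/q_k$ gives (8). ∎

## B Proofs of Propositions 3 and 4

### B.1 Sign symmetry

Give the seeds $u_k,v_k,g_k,g_k'$ the *colour* $k$. Let $\mathsf S_k$ negate all fields of colour $k$, on both sides. The label $Y$ is invariant under every $\mathsf S_k$.

Say that $\xi$ has colour $k$ if it is odd under $\mathsf S_k$ and even under the other sign changes. In that case give $h[\xi]$ the colour $k$ as well.

Suppose that vectors of different colours have so far been orthogonal in the limit. Then each $\mathsf S_k$ preserves the limit law. By (4), a new vector $h[\xi]$ of colour $k$ is orthogonal to all vectors of other colours. Thus orthogonality persists as long as every $\xi$ used has a colour.

### B.2 Proof of Proposition 3

By (6), the vector $\xi$ in (11) has colour $k$. Its expected derivatives with respect to $Z_l$ and $\omega_l$ vanish for $l\ne k$, because these derivatives are odd under $\mathsf S_k$. Comparing (11) with (3), and integrating by parts in $G_k$, gives

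$$\tilde x=h[\xi]+\mu u_k,\qquad\mu=\mathbb E[\partial f/\partial Z_k]=\mathbb E[fG_k]/\sigma_k .$$

The field of this vector is $\tilde\omega$. Multiplying the pair by $\mu/(\mu^2+\nu_1\mathbb Ef^2)$ restores (10). The ratio $s_k=q_k/(1-q_k)$ becomes

$$s_k^{\rm new}=\frac{(\mathbb E[fG_k])^2}{\nu_1\sigma_k^2\,\mathbb Ef^2}.$$

As the cutoff widens, $f\to f_k$ in $L^2$. By (7), the limit of $s_k^{\rm new}/s_k$ is then at least $\rho_k/(\nu_1q_k)$. The same holds for right factors, with $\nu_2$.

By (2) and (8), every state satisfies at least one of the following:

1. $\rho_k/q_k\ge\vartheta\nu_1$ for some $k\le m$;
2. $\rho_k'/q_k'\ge\vartheta\nu_2$ for some $k\le m$;
3. $m<r$ and $\lambda_{m+1}^2\mathbb E[1/c_2]\ge1/r$.

Here we used that $\lambda_{m+1}$ is the largest undetected singular value. In the third case we stop. Otherwise we update the indicated factor, with a cutoff wide enough to multiply its ratio by at least $\sqrt\vartheta$.

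Suppose this never stops. All overlaps are nondecreasing, so they converge. Some factor, say the left factor $j$, is updated infinitely often. Hence $q_j\to1$, and $\rho_j\ge\vartheta\nu_1q_j$ along a subsequence.

We show that every overlap must then tend to one. Write $\omega_k=\sqrt{q_k}\,\Omega_k$ with fixed standard Gaussians $\Omega_k$, and similarly for the primed variables. The cumulants (5) are polynomials in $(\omega,\omega',\sigma,\sigma')$. Moreover, $\ell_jb_j$ and $\ell_j^2a_j$ are $\sigma_j$ times such polynomials. If some overlap has a limit below one, then $c_2$ has an almost surely positive limit, because

$$c_2=\sum_k\lambda_k^2\big(\sigma_k^2\omega_k'^2+\sigma_k'^2\omega_k^2+\sigma_k^2\sigma_k'^2\big).$$

Then $I_j\to0$ almost surely. Since $I_j\le1$, this gives $\rho_j\to0$, a contradiction.

If $m<r$, the overlap $q_r$ stays at zero, so the procedure must stop. If $m=r$, all overlaps tend to one, and we stop once they exceed $1-\delta$. ∎

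### B.3 Proof of Proposition 4

For $k=m+1$, we have $\mathbb E[p_1Z_kZ_k'\,|\,\omega,\omega']=\lambda_k$. Without a cutoff, therefore,

$$\mathbb E\psi^2=\frac1{\lambda_k^2\,\mathbb E[1/c_2]}\le r .$$

By (2), a wide cutoff gives $\beta:=\max(\nu_1,\nu_2)\,\mathbb E\psi^2<1$. The function $\psi$ is even under all sign changes.

Start (12) from $u_k$ and put $\alpha=1$, or start it from $g$ and put $\alpha=0$. Give $g$ the colour $k$. We claim that for even $t$,

$$x^t=\alpha u_k+h^t,$$

where $h^t$ has colour $k$ and is orthogonal in the limit to all $u_l$. For odd $t$, the same holds with $v$ in place of $u$.

This is true for $t=0$. Assume it for an even $t$; the odd case is symmetric. In the limit law, the field $\hat h^t$ is independent of all arguments of $\psi$. The vector $\xi^t=\psi\cdot(\alpha Z_k+\hat h^t)$ has colour $k$. Its only nonzero expected derivative with respect to a $B$-field is

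$$\mathbb E[\partial\xi^t/\partial Z_k']=\alpha\,\mathbb E[\psi Z_kZ_k']=\alpha .$$

Hence $x^{t+1}=\alpha v_k+h[\xi^t]$, with field $\hat x^{t+1}$. This proves the claim. By (4),

$$\lim\|h^{t+1}\|^2\le\alpha^2\sup\psi^2+\beta\lim\|h^t\|^2 .$$

For $\alpha=1$, these limits are bounded uniformly in $t$. For $\alpha=0$, they are at most $\beta^t$. ∎

## C Proof of Proposition 5

Fix $\lambda$ and put $\Lambda=\operatorname{diag}(\lambda)$. The tolerance $\tau$ is chosen last.

Call a random quantity *negligible* if, for every $\alpha>0$, there is $\tau>0$ for which its norm is at most $\alpha$ with probability $1-o(1)$. This must hold uniformly over the instances allowed by $\tau$. We write $\approx$ for equality up to a negligible term. *Bounded* means at most a fixed constant with probability $1-o(1)$, for all small $\tau$.

A *frame* is a pair $(UO,VO)$, where $O$ is an orthogonal matrix commuting with $\Lambda$. Frames account for the freedom in choosing singular vectors. In this appendix, $u_k,v_k$ denote the columns of the current frame.

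### C.1 Use of a fresh batch

Let $\chi$ clip its argument to $[-L,L]$, and put $\tilde\lambda_k=\mathbb E[\chi(Y)Z_kZ_k']$. Equal values of $\lambda_k$ give equal values of $\tilde\lambda_k$, and $\tilde\lambda_k\to\lambda_k$ as $L\to\infty$. Fix $L$ so that all $\tilde\lambda_k$ are positive and distinct values remain distinct.

By sign symmetry, conditionally on $U,V$,

$$\tilde M:=\mathbb E\big[\chi(A_\mu^{\mathsf T}U\Lambda V^{\mathsf T}B_\mu)A_\mu B_\mu^{\mathsf T}\big]=\sum_k\tilde\lambda_ku_kv_k^{\mathsf T}$$

in every frame. A fresh batch provides the estimate

$$\hat M=\frac1{n_f}\sum_\mu\chi(y_\mu)A_\mu B_\mu^{\mathsf T}.$$

By Cauchy–Schwarz, its conditional mean is within $O(\tau)$ of $\tilde M$ in operator norm.

**Lemma C.1.** *Let a bounded vector $w$ and subspaces $\mathcal U,\mathcal V$ be computed before this batch is used.*

*(a) For any sufficiently large constant $\varsigma$, one can compute a vector $\approx\tilde M^{\mathsf T}w+\varsigma g$. Here $g\sim\mathcal N(0,I/N_2)$ is independent of $U$, $V$, the main batch and everything computed earlier. The transposed statement also holds.*

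*(b) If both subspaces have dimension at most $\delta_1D$, with $\delta_1\in(0,1]$ fixed, then with probability $1-o(1)$,*

$$\|P_{\mathcal U}(\hat M-\tilde M)P_{\mathcal V}\|_{\rm op}\le C(\sqrt{\delta_1}+\tau).$$

*Here $P_{\mathcal U},P_{\mathcal V}$ are the orthogonal projections, and $C$ does not depend on $\delta_1$.*

*Proof.* (a) The component of $\hat M^{\mathsf T}w$ in the range of $V$ is $\approx\tilde M^{\mathsf T}w$, by Chebyshev's inequality. The labels depend on $B_\mu$ only through $V^{\mathsf T}B_\mu$. Condition on the past and on all $(A_\mu,V^{\mathsf T}B_\mu)$ in the batch. The remaining component is then $\hat\varsigma(I-VV^{\mathsf T})g_1$, where $g_1\sim\mathcal N(0,I/N_2)$ and

$$\hat\varsigma^2=\frac{N_2}{n_f^2}\sum_\mu\chi(y_\mu)^2\langle A_\mu,w\rangle^2 .$$

This number is observable and bounded. Add an independent $\mathcal N(0,(\varsigma^2-\hat\varsigma^2)I/N_2)$ vector. The claim follows because $VV^{\mathsf T}g_1\approx0$.

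(b) For fixed unit vectors $p,p'$, the summands of $p^{\mathsf T}\hat Mp'$ are independent, with subexponential norm $O(L)$. Apply Bernstein's inequality over $\frac14$-nets of the unit spheres of $\mathcal U$ and $\mathcal V$. Each net has at most $9^{\delta_1D}$ points, and $n_f\asymp D$. ∎

### C.2 Comparison with the ideal run

**Lemma C.2.** *Suppose the algorithm has hints that equal (9) up to negligible terms, in a frame that may depend on the data. Suppose the vectors $g_k,g_k'$ are independent seeds, independent of $(A,B,U,V)$. Run the updates of Sections 4.1 and 4.2 on these hints and the actual labels. Then every limiting inner product in (10) and Proposition 4 holds in the actual run, up to a negligible error.*

*Proof.* On an enlarged probability space, write $U,V$ as the polar factors of matrices $\bar U,\bar V$ whose columns are independent seeds. Then $\bar U\approx U$ and $\bar V\approx V$.

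For each deterministic $O$ commuting with $\Lambda$, the columns of $\bar UO,\bar VO$ and the given vectors $g_k,g_k'$ define an ideal run. Its limit law does not depend on $O$. Its labels are $A_\mu^{\mathsf T}\bar U\Lambda\bar V^{\mathsf T}B_\mu$. By the law of large numbers, they differ negligibly from the actual labels in the norm $\|\cdot\|_n=\|\cdot\|/\sqrt n$.

Compare the two runs step by step, using the Euclidean norm on $\mathbb R^{N_i}$ and $\|\cdot\|_n$ on $\mathbb R^n$. The matrices $A/\sqrt n$ and $B/\sqrt n$ have bounded operator norm. All cutoffs are bounded and Lipschitz in $(y,\omega,\omega')$. The only other operation is the product in (12). For ideal vectors $\psi,z$ and actual vectors $\tilde\psi,\tilde z$,

$$\|\tilde\psi\tilde z-\psi z\|_n\le C\|\tilde z-z\|_n+C\big(\|\tilde\psi-\psi\|_n\,\|z^2\|_n\big)^{1/2}.$$

State evolution bounds $\|z^2\|_n$. Thus the distance between the runs is controlled by the distance between their inputs, through a modulus of continuity that does not depend on $O$ or $D$.

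State evolution holds simultaneously for all $O$ in any fixed finite net. Compare the actual run with the net point nearest to its frame. The net can be arbitrarily fine, which proves the lemma. ∎

### C.3 Induction on the number of detected factors

We prove the following statement for $m=0,\dots,r$.

$(H_m)$ *The algorithm can compute bounded vectors $w_1,\dots,w_m$ such that, in some frame, $UU^{\mathsf T}w_j\approx u_j$ for all $j\le m$.*

The case $m=0$ is empty. Assume $(H_m)$.

**Hints.** Apply Lemma C.1(a) to $w_j$ and divide by $\tilde\lambda_j$. This gives a hint for $v_j$. Apply the transposed statement to that hint and divide again. Since $\tilde Mg_j'\approx0$, this gives a hint for $u_j$. Each application uses a new batch, so the hypotheses of Lemma C.2 hold. Run the updates of Proposition 3.

If $m=r$, then $\|x_j-u_j\|^2\approx1-q_j$ and $\|x_j'-v_j\|^2\approx1-q_j'$. The overlaps can be made arbitrarily close to one. Hence $X=\sum_j\lambda_jx_jx_j'^{\mathsf T}$ satisfies Proposition 5.

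From now on let $m<r$ and $k=m+1$. The inequalities below hold with probability $1-o(1)$ for small $\tau$.

**Small subspaces.** Fix a small $\alpha>0$ and then a large even $t$. The matrix $\Pi_t$ has bounded operator norm. So $\|\Pi_tg\|^2\approx\|\Pi_t\|_F^2/N_1$ for an independent seed $g$. Proposition 4 and Lemma C.2 give

$$\|\Pi_t\|_F^2\le2\beta^tD,\qquad\|\Pi_{t+1}\|_F^2\le2\beta^tD.$$

Let $\mathcal U$ be spanned by the left singular vectors of $\Pi_t$ with singular value above $\alpha$. Define $\mathcal V$ in the same way from $\Pi_{t+1}$. Both have dimension at most $2\beta^tD/\alpha^2$.

The vectors $\Pi_tu_k$ and $\Pi_{t+1}u_k$ lie within $\alpha$ of $\mathcal U$ and $\mathcal V$, respectively. By Proposition 4, $\langle P_{\mathcal U}u_k,\Pi_tu_k\rangle\ge\frac12$. With $p'=P_{\mathcal V}\Pi_{t+1}u_k$, we therefore have

$$\|P_{\mathcal U}u_k\|\ge\frac1{2C_0},\qquad\|p'\|\le C_0,\qquad\|\tilde Mp'-\tilde\lambda_ku_k\|\le C\alpha .\tag{C.1}$$

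The constants do not depend on $\alpha$ or $t$.

**A correlated vector.** For large $t$, Lemma C.1(b) gives $\|P_{\mathcal U}(\hat M-\tilde M)P_{\mathcal V}\|_{\rm op}\le\alpha$. Let $\mathcal W$ be spanned by the top $r$ left singular vectors of $P_{\mathcal U}\hat MP_{\mathcal V}$. Since $\tilde M$ has rank $r$, Weyl's inequality gives

$$\|(I-P_{\mathcal W})P_{\mathcal U}\tilde MP_{\mathcal V}\|_{\rm op}\le2\alpha .$$

Apply this matrix to $p'$. By (C.1), the vector $P_{\mathcal U}u_k$ lies within $C\alpha$ of $\mathcal W$. For small $\alpha$, it follows that

$$\|P_{\mathcal W}u_k\|\ge\langle u_k,P_{\mathcal W}P_{\mathcal U}u_k\rangle\ge\|P_{\mathcal U}u_k\|^2-C\alpha\ge\frac1{8C_0^2}.$$

So one of the $r$ orthonormal basis vectors of $\mathcal W$ has overlap at least $1/(8C_0^2\sqrt r)$ with $u_k$, in absolute value.

**Isolation of the new direction.** Let $\mathsf P$ project onto $\operatorname{span}\{u_l:\lambda_l=\lambda_k\}$. Let $\mathsf Q$ project onto $\operatorname{span}\{u_l:\lambda_l=\lambda_k,\ l>m\}$. The projection $\mathsf P$ is a known polynomial in $\tilde M\tilde M^{\mathsf T}$, of degree at most $r$ and without constant term.

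For each basis vector $w$ of $\mathcal W$, at most $2r$ applications of Lemma C.1(a) therefore give a bounded vector

$$\bar w\approx\mathsf Pw+\zeta .$$

Here $\zeta$ is a combination of new Gaussian vectors. Its inner products with $w$, the $w_j$ and the $u_l$ are negligible.

Put $\theta_j=\langle w_j,\bar w\rangle$, so that $\theta_j\approx\langle u_j,\mathsf Pw\rangle$. Then

$$UU^{\mathsf T}\Big(\bar w-\sum_{j\le m}\theta_jw_j\Big)\approx\mathsf Qw,\qquad E(w):=\langle w,\bar w\rangle-\sum_{j\le m}\theta_j^2\approx\|\mathsf Qw\|^2 .$$

Choose the basis vector that maximizes the observable quantity $E(w)$. By the preceding step, the maximum is bounded away from zero. Define

$$w_{m+1}=E(w)^{-1/2}\Big(\bar w-\sum_{j\le m}\theta_jw_j\Big).$$

Rotate the frame within the range of $\mathsf Q$ so that $u_{m+1}=\mathsf Qw/\|\mathsf Qw\|$. This leaves $u_1,\dots,u_m$ unchanged and proves $(H_{m+1})$.

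A stage with $m<r$ uses at most $2m+1+2r^2$ fresh batches, and the last stage uses $2r$. Including the batches for scale and validation, the total is at most $12r^3$. All numbers of steps are independent of $D$. ∎

## D Proof of Proposition 6

### D.1 Lower bound on the tangent space

Write $|\Delta|_1=n^{-1}\sum_\mu|A_\mu^{\mathsf T}\Delta B_\mu|$, with the sum over the main batch. With probability $1-o(1)$ we have $\|A\|_{\rm op}\|B\|_{\rm op}\le5n$. Cauchy–Schwarz then gives

$$|ST^{\mathsf T}|_1\le5\|S\|_F\|T\|_F\qquad\text{for all }S,T.$$

Let $\mathcal T=\{SV^{\mathsf T}+UT^{\mathsf T}\}$ be the tangent space at $M$. It has dimension at most $rD$, and its elements have rank at most $2r$. We claim that, with probability $1-o(1)$,

$$|\Delta|_1\ge c_0\|\Delta\|_F\qquad\text{for all }\Delta\in\mathcal T,\tag{D.1}$$

where $c_0=c_0(r,\varepsilon)>0$.

Fix $\alpha\in(1/\vartheta,1)$ and $\Delta\in\mathcal T$ with $\|\Delta\|_F=1$. Then $\|\Delta B_\mu\|\ge|G|/\sqrt{2r}$ for a standard Gaussian $G$. Integrating first over $A_\mu$, we get for every $z>0$

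$$\mathbb E\,e^{-|A_\mu^{\mathsf T}\Delta B_\mu|/z}\le\mathbb E\min\Big(1,\frac z{\|\Delta B_\mu\|}\Big)\le z^\alpha\,\mathbb E\|\Delta B_\mu\|^{-\alpha}\le Cz^\alpha .$$

Hence $\mathbb P(|\Delta|_1\le z)\le(eCz^\alpha)^n$.

On $\mathcal T$, the function $|\cdot|_1$ is $5\sqrt{2r}$-Lipschitz. The unit sphere of $\mathcal T$ has a net of mesh $z/(10\sqrt{2r})$ with at most $(C/z)^{rD}$ points. Since $\alpha\vartheta>1$, the union bound is exponentially small for a small constant $z$. This proves (D.1) with $c_0=z/2$.

### D.2 The local iteration

Let the columns of $T_0$ be the top $r$ right singular vectors of $X$, and put $S_0=XT_0$. We work in the affine space

$$\mathcal H=\{(S,T):T_0^{\mathsf T}T=I_r\}.$$

Since $X(I-T_0T_0^{\mathsf T})=0$, we have $\|(I-T_0T_0^{\mathsf T})V\|_F\le C\delta_0$. For small $\delta_0$, the matrices

$$S_*=MT_0,\qquad T_*=V(T_0^{\mathsf T}V)^{-1}$$

are therefore well defined. They give a point of $\mathcal H$ within $C\delta_0$ of $(S_0,T_0)$, with $S_*T_*^{\mathsf T}=M$. The smallest singular value of $S_*$ is bounded away from zero.

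For $(S,T)\in\mathcal H$, let $e_\mu=A_\mu^{\mathsf T}ST^{\mathsf T}B_\mu-y_\mu$, and put

$$\mathcal L=\frac1n\sum_\mu|e_\mu|,\qquad W=\frac1n\sum_\mu\operatorname{sign}(e_\mu)A_\mu B_\mu^{\mathsf T},\qquad J=\big(WT,\ (I-T_0T_0^{\mathsf T})W^{\mathsf T}S\big).$$

Since $\|W\|_{\rm op}\le5$, there is a constant $C_1\ge1$ with $\|J\|_F\le C_1$ within unit distance of $(S_*,T_*)$. Starting from $(S_0,T_0)$, iterate

$$(S,T)\leftarrow(S,T)-C_1^{-2}\mathcal L\,J,\qquad M_t=S_tT_t^{\mathsf T}.\tag{D.2}$$

A step stays in $\mathcal H$. It costs $O(D^2)$ operations, because $W$ need not be formed.

Let $(\dot S,\dot T)=(S-S_*,T-T_*)$, and let $d$ be its Frobenius norm. Put $\bar\eta=n^{-1}\sum_\mu|\eta_\mu|$, which is at most $C\|\eta\|/\sqrt P$. We have

$$ST^{\mathsf T}-M=\Delta+\dot S\dot T^{\mathsf T},\qquad\Delta=\dot ST_*^{\mathsf T}+S_*\dot T^{\mathsf T}\in\mathcal T .$$

The identity $\Delta T_0=\dot S$ gives $\|\dot S\|_F\le\|\Delta\|_F$. The lower bound on the singular values of $S_*$ then gives $\|\dot T\|_F\le C\|\Delta\|_F$. By (D.1), there are constants $c\in(0,1)$ and $d_0\in(0,c/20]$ such that

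$$\mathcal L\ge cd-\bar\eta\qquad\text{whenever }d\le d_0 .$$

In this range, $5d^2\le(\mathcal L+\bar\eta)/4$. Therefore

$$\langle J,(\dot S,\dot T)\rangle=\langle W,\,ST^{\mathsf T}-M+\dot S\dot T^{\mathsf T}\rangle\ge\mathcal L-\bar\eta-5d^2\ge\tfrac34\mathcal L-\tfrac54\bar\eta .$$

The distance $d_+$ after one step thus satisfies

$$d_+^2\le d^2-C_1^{-2}\Big(\tfrac12\mathcal L^2-\tfrac52\mathcal L\bar\eta\Big)\le\Big(1-\frac{c^2}{8C_1^2}\Big)d^2+\frac{7\bar\eta^2}{C_1^2}.$$

The last step uses $\frac52\mathcal L\bar\eta\le\frac14\mathcal L^2+\frac{25}4\bar\eta^2$ and $\mathcal L^2\ge\frac12c^2d^2-\bar\eta^2$.

For small $\delta_0$ and $\tau_1$, the iterates stay in the region $d\le d_0$. Iterating the bound and using $\|ST^{\mathsf T}-M\|_F\le Cd$ proves the proposition. ∎
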